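\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Transferring Any Conformalized Selection Method\\ to Noisy Responses at the Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized selection screens a pool of candidates for hits while controlling the false discovery rate (FDR). Under noisy responses, existing theory corrects the threshold of a fixed score. It does not say how much of a clean-data method survives when the same responses must also train and choose the score. In this paper, we answer this question for all methods at once, for responses with finitely many values. Take any procedure that controls the FDR at level $\alpha$ under exchangeability using $k$ clean responses. We construct a procedure that uses only $n$ noisy responses, controls the FDR at level $\alpha$ in finite samples, and under every distribution loses power at most of order
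\[
\Big(\frac{k}{n}\cdot\frac{\sigma^2}{\alpha\sqrt{\pi}}\Big)^{2/3},
\]
plus an explicit remainder that vanishes with the sample sizes. Here $\pi$ is the hit rate and $\sigma$ measures the amplification caused by inverting the noise. A lower bound under randomized response matches this rate in all four parameters, with no logarithmic gap. Thus, at a fixed tolerance for lost power, one clean response is worth order $\sigma^2/(\alpha\sqrt\pi)$ noisy ones in the worst case, whatever the features and the model. The main tool is a comparison between clean and noisy observations that holds under every prior. If the transition matrix is unknown, a clean audit of vanishing relative size gives the same conclusion.
\end{abstract}

\section{Introduction}
In drug screening and in automatic labeling, the analyst wants a shortlist that contains many hits and few mistakes. Conformal selection \citep{jin} and its counterpart for classification \citep{sun} produce such a list with finite-sample control of the false discovery rate \citep[FDR;][]{bh}, assuming only exchangeability. Later methods ask more of the labeled sample. They use it to choose among models \citep{baijin}, to learn scores for multivariate responses \citep{mcs}, or to retrain while screening \citep{acs}. All of them assume that the recorded responses are correct.

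Crowd labels, cheap assays and privatized records violate this assumption. \citet{rcs} showed that contamination can make the clean-data methods invalid or very conservative. Their Robust Conformalized Selection (RCS) repairs the threshold of a given score, with asymptotic FDR control, and they ask for extensions to the other members of the conformalized selection family.

One could adapt these methods one at a time. A more basic question is what noise costs in the first place:
\begin{quote}
\emph{Given an arbitrary selection method with $k$ clean responses, how many noisy responses are needed to find as many hits with the same FDR guarantee?}
\end{quote}
An analysis with a fixed score cannot answer this, because it leaves out the cost of learning the score. It is not even clear that $O(k)$ noisy responses suffice. A response of frequency $p$ is detected with about $1/p$ clean observations but needs about $1/p^2$ noisy ones, and a method is free to base its selections on rare responses. This paper shows that $O(k)$ do suffice, and determines the order of the proportionality factor.

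\subsection{Our Contributions}
Let $\alpha$ be the FDR level, $\pi$ the hit rate, and $\sigma$ the noise amplification, which equals $1/(1-\epsilon)$ for randomized response with rate $\epsilon$.
\begin{itemize}
\item[1.] \emph{Every method can be transferred} (Theorem~\ref{thm:upper}). From any valid procedure with $k$ clean responses we build one with $n$ noisy responses and finite-sample FDR control. Under every distribution its power is smaller by at most order $\{k\sigma^2/(n\alpha\sqrt\pi)\}^{2/3}$, plus a vanishing remainder. We assume nothing about dimension, smoothness, margins or stability.
\item[2.] \emph{The cost is optimal} (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). To lose at most $\delta$ in power against every method, the ratio
\begin{equation}\label{rate}
\frac nk\asymp\frac{\sigma^2}{\alpha\sqrt\pi\,\delta^{3/2}}
\end{equation}
is asymptotically necessary and sufficient.
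\item[3.] \emph{The transition matrix need not be known} (Theorem~\ref{thm:audit}). A clean audit of slightly more than $\sqrt n$ points gives the same power under unknown class-conditional noise, and FDR control under arbitrary contamination.
\end{itemize}
These results concern sample size. The construction is finite but not computationally efficient (Remark~\ref{rem:comp}).

\paragraph*{Paper outline.}
Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:tcs} constructs the transferred procedure and states its guarantees. Section~\ref{sec:spec} treats group-wise control and label privacy, and Section~\ref{sec:disc} concludes. Related work is discussed in Appendix~\ref{app:rel}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminary}\label{sec:pre}
\subsection{Problem Setup}
Let $N=n+m$, and let $(X_i,Y_i)$, $i\in[N]$, be exchangeable. The feature space is arbitrary, and $Y_i\in[K]$ with $K\ge2$. The first $n$ points are calibration points and the last $m$ are test points. A known map $x\mapsto\mathcal G(x)\subseteq[K]$ specifies the desirable responses. Point $i$ is a \emph{hit} if $L_i:=\I\{Y_i\in\mathcal G(X_i)\}=1$, and the hit rate is $\pi=\E L_1>0$. The two tasks of \citet{rcs} correspond to $\mathcal G(x)=\{\hat f(x)\}$ for a fixed classifier $\hat f$, and to the set of responses above a threshold that may depend on $x$.

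For a selected set $\cR$ of test points, define
\[
\FDR=\E\Big[\frac{\sum_{j\in\cR}(1-L_j)}{1\vee|\cR|}\Big],\qquad
\Pow=\frac{\E\sum_{j\in\cR}L_j}{m\pi}.
\]
The ratio inside the first expectation is the false discovery proportion (FDP). For i.i.d.\ data, $\Pow$ is within $(m\pi)^{-1/2}$ of the expected fraction of test hits that are selected.

\begin{assumption}\label{ass}
Given all features and clean responses, the noisy responses are independent, with $\PP(\tilde Y_i=l\mid\cdot)=T_{Y_il}(X_i)$. Each matrix $\mathbf T(x)$ is invertible. For every $x$ and every $Z\subseteq[K]$, the entries of $\mathbf T(x)^{-1}\mathbf 1_Z$ lie in an interval of length $\sigma\ge1$.
\end{assumption}

Except in Section~\ref{sec:audit}, $\mathbf T(\cdot)$ is known. Let $W_i$ be entry $\tilde Y_i$ of $\mathbf T(X_i)^{-1}\mathbf 1_{\mathcal G(X_i)}$. This is the usual unbiased surrogate \citep{natarajan}: its conditional mean is $L_i$ and its conditional range has length at most $\sigma$. \emph{Randomized response} with rate $\epsilon$ replaces $Y_i$ by a uniform element of $[K]$ with probability $\epsilon$. It satisfies Assumption~\ref{ass} with $\sigma=1/(1-\epsilon)$.

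A \emph{clean procedure} $\A$ is any measurable, possibly randomized, map from $(X_i,Y_i)_{i\le k}$ and the test features to a set $\cR$, where $k\le n$. It may use its $k$ responses for any purpose, including training. It is \emph{valid} if $\FDR\le\alpha$ under every exchangeable law. A \emph{noisy procedure} $\B$ sees $(X_i,\tilde Y_i)_{i\le n}$ and the test features. It is valid if $\FDR\le\alpha$ under every exchangeable law, with noise as in Assumption~\ref{ass}.

\subsection{Recap: Two Existing Approaches}
\paragraph{RCS.} \citet{rcs} fix a score, estimate the FDP of each threshold by reweighting the noisy calibration points, and take the largest threshold whose estimate is at most $\alpha$. As $n,m\to\infty$, the power converges to that of the best feasible threshold of this score. The effect of noise on the score itself is outside their analysis.

\paragraph{Enumeration.} A generic way to make a learner tolerate noise is to run it on all $K^k$ labelings of $k$ points and choose among the outputs with noisy data \citep{hopkins}. For selection, one must then resolve a fraction $\alpha$ of non-hits within sets of mass about $\pi$. The union bound calls for $n/k$ of order $\sigma^2/(\alpha^2\pi)$. The correct dependence on $(\alpha,\pi)$ in \eqref{rate} is the square root of this one. At $\alpha=0.1$ and $\pi=0.01$, the two factors are $10^4$ and $10^2$.

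\section{Effects of Contamination on Arbitrary Selection Procedures}\label{sec:lower}
We first show that a certain loss of power is unavoidable, even for an analyst who knows the noise and the feature distribution. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm:lower}
Consider randomized response with rate $\epsilon\in(0,1)$. Fix $\alpha\in(0,1/8]$, $\pi_0\in(0,1/4]$ and $r\ge1$, and let $n=\lfloor rk\rfloor$. For all sufficiently large $k$ and $m$, there are a map $\mathcal G$, a valid clean procedure $\A$, and a finite family $\mathcal P$ of i.i.d.\ laws with $\pi\in[\pi_0,2\pi_0]$, with the following property. Every noisy procedure $\B$ with $\FDR\le\alpha$ on $\mathcal P$ satisfies
\[
\max_{P\in\mathcal P}\{\Pow_P(\A)-\Pow_P(\B)\}\ge\frac1C\min\Big\{1,\Big(\frac{\epsilon\sigma^2}{Kr\alpha\sqrt{\pi_0}}\Big)^{2/3}\Big\}.
\]
For $K\ge3$, the map $\mathcal G$ can be taken constant.
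\end{theorem}

In the construction, a region of mass $w$ has many cells. Some contain only hits, and the others contain a fraction $\Delta\asymp\alpha w/\pi_0$ of non-hits. Rare responses of frequency $p$, located elsewhere, mark the pure cells. With about $kp$ cells, the clean sample identifies a constant share of the pure ones. The noisy sample can neither read the marks nor inspect the cells directly when $p$ and $\Delta\sqrt w$ are small compared with $\sigma^2/r$. Solving for $w/\pi_0$ gives the stated rate.

\section{Transferred Conformalized Selection}\label{sec:tcs}
We now construct \emph{Transferred Conformalized Selection} (TCS), which attains this rate for every $\A$. It builds a list of candidate sets from one part of the noisy sample, and certifies a choice from the list with another.

\subsection{Methodology}\label{sec:method}
Name the $N$ points $1,\dots,N$ by an independent uniform permutation, and call the named points \emph{items}. Let $x$ and $y$ be the vectors of features and clean responses of the items. The analyst knows $x$. From now on $L_j$, $W_j$ and $\tilde Y_j$ are indexed by items. For $H,Z\subseteq[N]$ and a \emph{price} $c\in[0,1]$, put
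\[
\rho_Z(H)=\frac{|H\cap Z|}{|Z|},\qquad
\tau_Z(H)=\frac1{|Z|}\sum_{j\in H\cap Z}L_j,\qquad
G_c^Z(H)=\tau_Z(H)-c\rho_Z(H).
\]
A \emph{sequence} is an ordered tuple of pairs (item, response) with distinct items. The distance between two sequences is the number of positions at which they differ.

Let $n_0=\lfloor n/3\rfloor$. The first $n_0$ calibration points, with their noisy responses, form the training sequence $D$. The next $v=n_0$ form the validation set $I$. Let $U=U(D)$ be the set of items outside $D$, and let $S=U\setminus I$. Thus $S$ consists of the test points and the unused calibration points.

\paragraph{Certification.}
Let $\cL$ be a list of subsets of $[N]$ that is determined by $(x,D)$ and contains $\emptyset$ and $[N]$. For $H\in\cL$, set
\begin{gather*}
\hat\tau(H)=\frac1v\sum_{j\in H\cap I}W_j,\qquad
\nu=3\sigma\sqrt{\frac{\log(8n|\cL|)}{2v}},\\
\underline\tau(H)=\min\{\rho_S(H),(\hat\tau(H)-\nu)_+\},\qquad
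\bar f(H)=1-\underline\tau(H)/\rho_S(H),
\end{gather*}
with $\bar f(H)=0$ if $\rho_S(H)=0$. Over probability vectors $(p_H)$, solve
\begin{equation}\label{lp}
\mathrm{val}=\max\Big\{\sum_Hp_H\underline\tau(H):\ \sum_Hp_H\bar f(H)\le\alpha-\frac1n\Big\}.
\end{equation}
Draw $H$ from the solution and select the test points in $H$. If $\alpha\le1/n$, select nothing.

\paragraph{The list.}
The list is built in four steps.

\emph{(a) A benchmark at each price.} For a sequence $E$ of length $k$, let $\PP_E$ be the law of a run of $\A$ on $E$, with a uniformly random ordered test batch drawn from the other items. For each $\ell\in[m]$ with $\PP_E(|\cR|=\ell)>0$, put
\[
h^{E,\ell}_j=\frac{N-k}{m}\,\PP_E(j\in\cR\mid|\cR|=\ell).
\]
Let $\mathcal H(E)$ consist of $\emptyset$ and all level sets $\{j:h^{E,\ell}_j>u\}$, $u\in[0,1]$. It has at most $N^2$ members, each disjoint from the items of $E$. For a hypothetical response vector $y\in[K]^N$, let $F_c(E)=\max_{H\in\mathcal H(E)}G_c^{[N]}(H)$. Let $F_c^*(y)\in[0,1]$ be the largest number with
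\[
\PP\{F_c(E)\ge F_c^*(y)\}\ge n^{-2},
\]
where $E$ is a uniformly random sequence labeled by $y$.

\emph{(b) A distribution of prices.} For $c\in(0,1)$, $t=\min(c,1-c)$ and $0<\omega\le t$, define
\[
d(z)=(\omega+|z-c|)\,\frac{t+|z-c|}{t},\qquad f(z)=\omega^{2/3}d(z)^{-5/3},\qquad z\in[0,1].
\]
If $c\le1/2$, let $\kappa=\kappa_{c,\omega}$ be the probability measure proportional to $f(z)\,dz$ plus an atom at $0$ of mass $c^{-1}\int_{2c}^1(z-c)f(z)\,dz$. If $c>1/2$, take the mirror image of $\kappa_{1-c,\omega}$. In both cases $\kappa$ has mean $c$.

\emph{(c) A finite game.} Nature picks $y\in[K]^N$. The analyst picks a map that sends each training sequence $D$ to sets $H_0(D),\dots,H_n(D)$. The analyst's payoff is
\begin{equation}\label{game}
\E_y\int G_z^{U(D)}\big(H_{\lfloor nz\rfloor}(D)\big)\,\kappa(dz)-F_c^*(y),
\end{equation}
where $\E_y$ averages over the items and the noise in $D$. Take the maximin mixed strategy of least Euclidean norm, a choice that is measurable in $x$. It gives each item a probability of belonging to $H_i(D)$. Let $\cL^0_{c,\omega}(D)$ consist of $\emptyset$ and the level sets of these $n+1$ vectors of probabilities.

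\emph{(d) Nearby samples.} Let $\lambda=4\sqrt{n\log n}$, and let $\cL_{c,\omega}(D)$ be the union of $\cL^0_{c,\omega}(D')$ over all $D'$ within distance $\lambda$ of $D$. The list $\cL$ consists of $\emptyset$, $[N]$, and all $\cL_{c,\omega}(D)$ with
\begin{equation}\label{grid}
c=(l/J)^2,\qquad \omega=\frac{1}{2J^2(1-c)},\qquad 1\le l<J\le n.
\end{equation}
These pairs satisfy $\omega\le t$, because $c\ge J^{-2}$ and $1-c\ge J^{-1}$. A ball of radius $\lambda$ contains at most $(nNK)^\lambda$ sequences, so
\begin{equation}\label{size}
\log|\cL|\le C\sqrt n\log^{3/2}(KN).
\end{equation}

\begin{remark}[Why a short list suffices]
Put any prior on $y$. Let $p$ be the current posterior probability of $\{y_i=l\}$, and let $s$ be the posterior covariance of this event with $L_j$. Through this event, a clean response at $i$ contributes variance $s^2/p$ to the posterior mean of $L_j$. A noisy response contributes at least order $s^2/\sigma^2$. So the clean response is much more useful only if $p$ is small. But covariance is symmetric, so a noisy response at $j$ also moves $p$ by order $|s|/\sigma$. A martingale can accumulate little variance while it stays near zero, and this limits the total advantage of clean responses. Lemma~\ref{lem:compare} makes the argument precise and bounds the value of the game \eqref{game}.
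\end{remark}

\subsection{FDR Control and Optimality}
Define $\zeta=\sigma n^{-1/4}\log(KN)+\sqrt{\log(2m)/m}$.

\begin{theorem}\label{thm:upper}
Let $n\ge3$, $\sqrt n\le k\le n$, $m\ge1$ and $\alpha\in(0,1)$. Let $\A$ be any valid clean procedure, and let $\B$ be TCS built from $\A$. Under Assumption~\ref{ass}, for every exchangeable law,
\begin{itemize}
\item[(1)] $\FDR(\B)\le\alpha$;
\item[(2)] $\displaystyle \Pow(\B)\ge\Pow(\A)-C\Big(\frac{K\sigma^2k}{n\alpha\sqrt\pi}\Big)^{2/3}-C\sqrt{\frac{\zeta}{\alpha\pi}}$.
\end{itemize}
\end{theorem}

The comparison holds at each distribution separately. Hence any structure that $\A$ exploits, such as sparsity or a good pretrained model, also benefits $\B$. TCS does not need to know $\pi$. A smaller $k$ can be replaced by $\lceil\sqrt n\rceil$, since a procedure may ignore data.

To state optimality, take $n=m=\lfloor rk\rfloor$ and define
\[
\mathrm{Loss}_k(r)=\sup_{\mathcal G,\A}\ \inf_{\B}\ \sup_{P:\,\pi\ge\pi_0}\{\Pow_P(\A)-\Pow_P(\B)\},
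\]
where $\A$ and $\B$ range over valid procedures. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.

\begin{corollary}\label{cor}
Consider randomized response with rate $\epsilon\in[\epsilon_0,1)$, where $\epsilon_0>0$. For $\alpha\le1/8$, $\pi_0\le1/4$ and $r\ge1$, both $\liminf_k\mathrm{Loss}_k(r)$ and $\limsup_k\mathrm{Loss}_k(r)$ equal
\[
\min\Big\{1,\Big(\frac{\sigma^2}{r\alpha\sqrt{\pi_0}}\Big)^{2/3}\Big\}
\]
up to factors that depend only on $K$ and $\epsilon_0$.
\end{corollary}

Solving for $r$ gives \eqref{rate} for all $\delta$ below a constant.

\begin{remark}[Computation]\label{rem:comp}
A polynomial-time transfer for all efficient $\A$ should not be expected. A clean procedure can learn a parity function by Gaussian elimination, apply conformal selection, and have power near one. An efficient counterpart would predict parities from noisy examples, for which no polynomial-time algorithm is known \citep{bkw}.
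\end{remark}

\subsection{Robustness to an Unknown Transition Matrix}\label{sec:audit}
Suppose that $\mathbf T$ is unknown, but the clean responses are available on a validation set $I$ of size $v\le n_0$. Let $\mathcal T_\sigma$ be the set of transition matrices that satisfy Assumption~\ref{ass}. Choose an entrywise $1/(Kn^2)$-net of $\mathcal T_\sigma$, contained in $\mathcal T_\sigma$, with at most $(Kn^2+1)^{K^2}$ members. \emph{Audited TCS} takes the union of the lists built for the members of the net. It certifies with $L_j$ in place of $W_j$, and with $1$ in place of $\sigma$ in $\nu$.

\begin{theorem}\label{thm:audit}
Audited TCS has $\FDR\le\alpha$ whenever the triples $(X_i,Y_i,\tilde Y_i)$ are exchangeable. If moreover Assumption~\ref{ass} holds with an unknown constant matrix $\mathbf T\in\mathcal T_\sigma$, then part (2) of Theorem~\ref{thm:upper} holds with $\zeta$ replaced by
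\[
\zeta+\sqrt{(\sqrt n+K^2)/v}\,\log(KN).
\]
\end{theorem}

For $n\asymp m\asymp k$ and fixed $K$, any $v\gg\sqrt k\log^2k$ suffices. All but a vanishing fraction of the clean responses can therefore be replaced by responses whose noise matrix is unknown.

\section{Specializations}\label{sec:spec}
\subsection{Group-wise Selective Classification}
Let $\hat f$ be a fixed classifier, and partition the predicted classes into groups. Suppose a clean method controls the FDR at level $\alpha_g$ within each group $g$. Put $\mathcal G_g(x)=\{\hat f(x)\}$ if $\hat f(x)$ is in group $g$, and $\mathcal G_g(x)=\emptyset$ otherwise. Apply TCS to the method's selection for group $g$, and discard selected points outside that group. The discarded points are non-hits, so the FDP cannot increase and the power is unchanged. Theorem~\ref{thm:upper} thus holds for every group, with its own level and hit rate, using one noisy sample for all groups.

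\subsection{Selection under Label Privacy}
For binary responses, randomized response with privacy budget $\varepsilon_{\rm DP}\le1$ has $\epsilon\ge1/2$ and $\sigma=(e^{\varepsilon_{\rm DP}}+1)/(e^{\varepsilon_{\rm DP}}-1)\asymp1/\varepsilon_{\rm DP}$. By Corollary~\ref{cor}, the minimax loss is of order
\[
\min\big\{1,(r\varepsilon_{\rm DP}^2\alpha\sqrt{\pi_0})^{-2/3}\big\}.
\]
Every $\varepsilon_{\rm DP}$-locally private channel on a binary input is a post-processing of randomized response \citep{kov}. Hence no other channel applied separately to each response improves this order.

\section{Discussion}\label{sec:disc}
We have shown that every valid selection method has a counterpart for noisy responses with the same finite-sample FDR guarantee, and we have found the order of the power that must be given up. The exchange rate between clean and noisy responses depends on the noise, the FDR level and the hit rate. It does not depend on the complexity of the features or of the method.

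Several questions remain. The remainder in Theorem~\ref{thm:upper} is not optimized, and our bounds do not match as $K\to\infty$ or $\epsilon\to0$. The exponent $2/3$ relies on the FDR being an expectation, and it may change under high-probability control of the FDP. The transfer preserves validity and power, but not other features of a selection such as diversity. For continuous responses it covers only methods that use them through finitely many categories. Finally, it would be useful to identify classes of learners for which the transfer can be computed efficiently.

\appendix
\section{Further Discussions with Related Work}\label{app:rel}
The closest work is \citet{rcs}, from which we take the problem and the two tasks. \citet{lu} and the preprint \citetalias{cells} bound the FDR of selection calibrated on proxy labels. \citet{einbinder} and \citet{sesia} study conformal prediction with noisy labels. These papers analyze particular calibration rules and do not compare against an arbitrary clean procedure.

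In learning theory, \citet{hopkins} give the enumeration reduction recalled in Section~\ref{sec:pre}. We follow their pattern of building a list and then validating it. Their list has logarithmic size of order $k$. Ours has logarithmic size of order $\sqrt n$, up to logarithmic factors, which makes validation asymptotically free.

Several ingredients are borrowed. Certification by simultaneous confidence bounds is in the spirit of \citet{ltt}. The randomization in \eqref{lp} follows \citet{niewu}, who show that asymptotically optimal FDR rules mix two threshold rules; see also \citet{heller}. Step (d) uses the blowing-up lemma of \citet{agk}. Leave-one-out posteriors and their derivatives in a channel parameter are standard in coding theory \citep{measson}. Bounding posterior covariances by the growth of a bounded potential is the idea of the pinning lemma \citep{montanari}. Erasure and noisy channels have been compared in terms of decoding and entropy \citep{hss,kyh}. To our knowledge, the two-potential comparison in Lemma~\ref{lem:compare} and the rate \eqref{rate} are new.

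\section{Technical Proofs}\label{app:proofs}
We use Hoeffding's inequality and its moment generating function bound, both of which also hold for sampling without replacement \citep[Theorem 4]{hoeffding}.

By exchangeability, $(x,y)$ is independent of the permutation that names the items. Given $(x,y)$, the data are therefore a uniformly random ordering of a fixed population. This law is exchangeable, so a valid $\A$ has $\FDR\le\alpha$ given $(x,y)$. We call $m^{-1}\E\sum_{j\in\cR}L_j$ the \emph{yield} of a procedure.

\subsection{Two Auxiliary Lemmas}
\begin{lemma}\label{lem:cert}
Let $\alpha>1/n$, and fix $(x,y)$ and $D$. With probability at least $1-1/n$, every $H\in\cL$ satisfies
\begin{equation}\label{good}
\tau_S(H)-2\nu\le\underline\tau(H)\le\tau_S(H),\quad
|\tau_S(H)-\tau_U(H)|\le\nu,\quad
|\rho_S(H)-\rho_U(H)|\le\nu.
\end{equation}
On this event, the yield given the validation data is at least $\mathrm{val}$. For any list, the certification step has $\FDR\le\alpha$.
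\end{lemma}
\begin{proof}
The sets $I$ and $S$ are uniform subsets of $U$, each of size at least $v$. By Hoeffding's inequality, each of $\hat\tau-\tau_I$, $\tau_I-\tau_U$, $\tau_S-\tau_U$ and $\rho_S-\rho_U$ exceeds $\nu/3$ in absolute value, at a given $H$, with probability at most $1/(4n|\cL|)$. A union bound gives \eqref{good}.

Given the validation data and the chosen $H$, the test set is a uniform $m$-subset of $S$. So the yield is $\tau_S(H)$. Given also $|\cR|\ge1$, the set $\cR$ is a uniform subset of $H\cap S$ of that size, and its expected FDP is $1-\tau_S(H)/\rho_S(H)$. Under \eqref{good}, this is at most $\bar f(H)$. Hence $\FDR\le(\alpha-1/n)+1/n$.
\end{proof}

\begin{lemma}[Blowing up]\label{lem:blow}
Let $Z$ be a sequence of $s\le n$ items drawn without replacement, with independent responses whose laws depend on the items. If $\PP(Z\in\mathcal E)\ge n^{-2}$, then $Z$ is within distance $\lambda$ of $\mathcal E$ with probability at least $1-n^{-2}$.
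\end{lemma}
\begin{proof}
Let $g$ be the distance from $Z$ to $\mathcal E$, and reveal the entries in order. The continuations after two possible values of one entry can be coupled, by swapping the two items, so that at most one later entry differs. The Doob martingale of $g$ thus has increments of conditional range at most $2$. By the Azuma--Hoeffding inequality, each tail of $g-\E g$ at $u$ is at most $e^{-u^2/(2n)}$. The lower tail gives $\E g\le\lambda/2$, and the upper tail gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The family.}
For a small absolute constant $\vartheta\le1/16$, put
\[
w=\vartheta\pi_0\min\Big\{1,\Big(\frac{\epsilon\sigma^2}{Kr\alpha\sqrt{\pi_0}}\Big)^{2/3}\Big\},\quad
\Delta=\frac{64\alpha w}{\pi_0}\le4\alpha,\quad p=\Delta\sqrt w,\quad M=\Big\lfloor\frac{kp}{13}\Big\rfloor.
\]
Let $X$ be uniform on $[0,1]$. Split $[0,1]$ into a \emph{fine} region of length $w$, a \emph{bulk} of length $2\pi_0-w$, and a \emph{marker} region of length $1-2\pi_0\ge1/2$. Cut the fine and marker regions into $M$ equal cells each. For $\theta\in\{0,1\}^M$, define $P_\theta$ as follows.
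\begin{itemize}
\item On the fine region and the bulk, $Y\in\{1,2\}$ and $\mathcal G=\{2\}$. The probability of $Y=1$ is $4\alpha$ on the bulk and $\Delta(1-\theta_b)$ on fine cell $b$.
\item On marker cell $b$, $Y$ equals a special value with probability $p\theta_b$, and equals $1$ otherwise. If $K\ge3$, the special value is $3$ and $\mathcal G=\{2\}$. If $K=2$, it is $2$ and $\mathcal G=\emptyset$.
\end{itemize}
The marker region has no hits, and $\pi\in[\pi_0,2\pi_0]$. Give $\theta$ the uniform prior, and let $k,m\to\infty$. Define
\[
\beta=(4\alpha-\Delta/2)w,\quad
f_0=4\alpha-\frac{\beta}{2\pi_0}\in[2\alpha,4\alpha],\quad
\tau_0=2\pi_0(1-f_0),\quad
\Lambda=\frac{\tau_0}{f_0}\ge\frac{\pi_0}{4\alpha}.
\]

\paragraph{The clean procedure.}
Let $\A$ be the certification step, run with $k$ in place of $n$ and without noise. Its list consists of the empty set, the full set, and two sets $H_0,H_1$. The set $H_0$ contains the items in the fine region and the bulk. The set $H_1$ contains the items in those fine cells whose marker cell shows the special value in the training sequence. By Lemma~\ref{lem:cert}, $\A$ is valid.

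Here $\nu\to0$, and $\underline\tau(H_0)\to\tau_0$ and $\bar f(H_0)\to f_0$ in probability. For large $k$, a cell with $\theta_b=1$ is detected with probability at least $1-(1-p/(2M))^{\lfloor k/3\rfloor}\ge3/4$. So $\E\rho_S(H_1)\ge3w/8$. The set $H_1$ contains only hits. Under \eqref{good}, we therefore have $\underline\tau(H_1)\ge\rho_S(H_1)-2\nu$, and $\bar f(H_1)\le2\sqrt\nu$ unless $\rho_S(H_1)<\sqrt\nu$. In the latter case use $\emptyset$ in place of $H_1$. It is then feasible in \eqref{lp} to put weight $\alpha/f_0-o_p(1)$ on $H_0$ and the remaining weight on $H_1$. As $\alpha/f_0\le1/2$, the prior-averaged yield of $\A$ is at least
\begin{equation}\label{cleanyield}
\Lambda\alpha+3w/16-o(1).
\end{equation}

\paragraph{What the noisy sample reveals.}
The features are independent of $\theta$, and the posterior factorizes over $b$. Every noisy value has probability at least $\epsilon/K$. Moving clean probability $u$ between two responses thus produces a Kullback--Leibler divergence of at most $2Ku^2/(\epsilon\sigma^2)$, by the $\chi^2$ bound. For large $k$, the divergence between $\theta_b=0$ and $\theta_b=1$ is therefore at most
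\[
\frac nM\cdot\frac{2K(p^2+w\Delta^2)}{\epsilon\sigma^2}\le\frac{CKrp}{\epsilon\sigma^2}\le C\vartheta^{3/2}.
\]
Call fine cell $b$ \emph{flagged} if the posterior probability of $\theta_b=1$ exceeds $3/4$. The mean absolute deviation of this posterior probability from $1/2$ is half the total variation distance. By the inequalities of Pinsker and Markov, we can choose $\vartheta$ so that each cell is flagged with probability at most $1/64$. The fraction $w_0$ of test points in flagged cells then has $\E w_0\le w/64$.

\paragraph{The best noisy selection.}
Let $q_j$ be the posterior probability that test point $j$ is not a hit. It equals $4\alpha$ on the bulk and $1$ on the marker region. It is at most $4\alpha$ on the fine region, and at least $\Delta/4$ outside flagged cells. By the law of large numbers and the $L^1$ contraction of conditional expectation,
\[
\frac1m\sum_{j\text{ fine}}(4\alpha-q_j)\to\beta,\qquad
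\frac1m\sum_j(1-q_j)\to\tau_0\qquad\text{in }L^1.
\]
For a nonempty $\cR$, put $\rho=|\cR|/m$, $q=m^{-1}\sum_{j\in\cR}q_j$ and $\Gamma=\rho-q-\Lambda q/\rho$. Thus $\Gamma$ is the posterior yield minus $\Lambda$ times the posterior FDR. We bound it uniformly in $\cR$.
\begin{itemize}
\item If $\rho\le2w_0$, then $\Gamma\le2w_0$.
\item If $2w_0<\rho\le2w$, then $q/\rho\ge\Delta/8$, so $\Gamma\le2w-\Lambda\Delta/8\le0$.
\item If $2w\le\rho\le2\pi_0$, then $q\ge4\alpha\rho-\beta-o_p(1)$. Up to $o_p(1)$, $\Gamma$ is at most $(1-4\alpha)\rho+\beta-\Lambda(4\alpha-\beta/\rho)$. This convex function of $\rho$ vanishes at $2\pi_0$, and at $2w$ it is at most $2w-2\alpha\Lambda<0$.
\item If $\rho\ge2\pi_0$, then $\rho-q\le\tau_0+o_p(1)$ and $q/\rho\ge f_0-o_p(1)$, so $\Gamma\le o_p(1)$.
\end{itemize}
Since $\Gamma\le1$, we may take expectations. A noisy procedure with $\FDR\le\alpha$ on the family has prior-averaged yield at most $\Lambda\alpha+w/32+o(1)$. By \eqref{cleanyield}, for large $k,m$ some $\theta$ has a yield gap of at least $w/8$. The power gap at that $\theta$ is at least $w/(16\pi_0)$. \qed

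\subsection{Proof of Theorem~\ref{thm:upper}}
Part (1) is Lemma~\ref{lem:cert}. For part (2), we first compare clean and noisy observations under a prior. We then deduce that the list is good at every $y$, and finally pass from prices to the FDR. The vector $x$ is fixed throughout.

\subsubsection{Two convex potentials}
Fix $\kappa=\kappa_{c,\omega}$ and $\gamma\in(0,1]$. Define
\[
\phi(z)=\int(z-w)_+\,\kappa(dw),\qquad
\psi(p)=\int_p^\infty\frac{w-p}{w}\min\{1,(\gamma/w)^{3/2}\}\,dw.
\]
Both are convex. By Jensen's inequality, $(z-c)_+\le\phi(z)\le1$ on $[0,1]$. Also $0\le\psi\le\psi(0)=3\gamma$, and $\psi''(p)=p^{-1}\min\{1,(\gamma/p)^{3/2}\}$ is decreasing. Write
\[
B_\phi(z,u)=\phi(z+u)-\phi(z)-\phi'(z)u,\qquad D_\phi(z,u)=B_\phi(z,u)+B_\phi(z,-u),
\]
and define $B_\psi$ in the same way.

\begin{lemma}\label{lem:kernel}
We have $\mathrm{Var}(\kappa)\le C\omega^{2/3}t^{4/3}$. Moreover, there is an absolute constant $C_0\ge1$ with the following property. If $z\in(0,1)$, $p\in(0,1]$, $u=|s|/\sigma$, and $z+s/p$ and $z\pm u$ lie in $[0,1]$, then
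\begin{equation}\label{point}
pB_\phi(z,s/p)\le\frac{C_0\sigma^2}{\gamma}D_\phi(z,u)+\frac{C_0\sigma^2}{\omega}\cdot\frac{u^2\psi''(p)}2.
\end{equation}
\end{lemma}
\begin{proof}
The functions $B_\phi$ and $D_\phi$ depend only on $\phi''$ in $(0,1)$, so by reflection we may take $c=t\le1/2$. Direct integration gives $\int_0^1f\le3$ and $\int_{c-\omega}^{c+\omega}f\ge1/6$. We also have
\[
f(z)\le\omega^{2/3}\min\{|z-c|^{-5/3},\,t^{5/3}|z-c|^{-10/3}\}.
\]
Hence the atom has mass at most $(\omega/t)^{2/3}$ before normalization, and $\int(z-c)^2f\le8\omega^{2/3}t^{4/3}$. The normalizing constant lies in $[1/6,4]$. This proves the variance bound, and shows that $f/4\le\phi''\le6f\le6/d$.

Put $\varrho=\omega+|z-c|$, so that $\varrho\le t+|z-c|$. We claim that, for $z+\xi\in[0,1]$,
\begin{equation}\label{breg}
B_\phi(z,\xi)\le\min\{|\xi|,\,C\xi^2/d(z)\}.
\end{equation}
The first bound holds because $0\le\phi'\le1$. For the second there are three cases.
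\begin{itemize}
\item If $|\xi|\le\varrho/2$, then $d\ge d(z)/4$ between $z$ and $z+\xi$, so $\phi''\le24/d(z)$ there.
\item If $|\xi|>\varrho/2$ and $z\le2c$, then $d(z)\le2\varrho$, so $|\xi|\le4\xi^2/d(z)$.
\item If $|\xi|>\varrho/2$ and $z>2c$, then $d(z)\le2\varrho^2/t$ and $z\ge\varrho$. For $\xi<0$ we have $B_\phi\le\int w\,\kappa(dw)=t$. For $\xi>0$ we have $B_\phi\le\xi\kappa([z,1])\le\xi t/\varrho$. Both bounds are at most $4t\xi^2/\varrho^2\le8\xi^2/d(z)$.
\end{itemize}

Next, $D_\phi(z,u)=\int(u-|w-z|)_+\phi''(w)\,dw$. If $u>2\varrho$, then $[c-\omega,c+\omega]$ lies within $u/2$ of $z$, so $D_\phi(z,u)\ge u/48$. By \eqref{breg}, the left side of \eqref{point} is at most $\sigma u$, and \eqref{point} follows.

If $u\le2\varrho$, then $d\le9d(z)$ on $[z-u,z+u]$, so $D_\phi(z,u)\ge u^2f(z)/C$. By \eqref{breg}, the left side of \eqref{point} is at most $C\sigma^2u^2/(p\,d(z))$. If $p\ge\gamma(d(z)/\omega)^{2/3}$, then $1/(p\,d(z))\le f(z)/\gamma$. Otherwise $\omega/d(z)\le\min\{1,(\gamma/p)^{3/2}\}$, and so $1/(p\,d(z))\le\psi''(p)/\omega$. Either way \eqref{point} holds.
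\end{proof}

\subsubsection{Exchanging clean observations for noisy ones}
Give $y$ an arbitrary prior on $[K]^N$. Independently of $y$ and of each other, let the items be \emph{clean} with probability $a$, \emph{noisy} with probability $b$, and \emph{hidden} otherwise. We observe the states, together with $y_i$ at clean items and $\tilde Y_i$ at noisy items. Let $O_{-j}$ and $O_{-ij}$ be the observations with the indicated items left out. Define
\[
V(a,b)=\frac1N\sum_j\E\,\phi\big(\E[L_j\mid O_{-j}]\big),\qquad
\Psi(a,b)=\frac1N\sum_i\sum_{l=1}^K\E\,\psi\big(\PP(y_i=l\mid O_{-i})\big).
\]
Both are polynomials in $(a,b)$, and $0\le\Psi\le3K\gamma$.

\begin{lemma}\label{lem:compare}
Let $a_0>0$ and $0<b_0\le1/4$, and suppose that $\gamma:=C_0K\sigma^2a_0/b_0\le1$. For every prior,
\[
V(a_0,b_0)\le V(0,3b_0)+3\gamma^2/\omega.
\]
\end{lemma}
\begin{proof}
Fix $i\ne j$ and condition on $O_{-ij}$. Put $z=\E L_j$, $p_l=\PP(y_i=l)$, $s_l=\mathrm{Cov}(L_j,\I\{y_i=l\})$ and $u_l=|s_l|/\sigma$. Consider the three nonnegative gains
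\begin{gather*}
g^{\rm clean}_{ij}=\E\phi(\E[L_j\mid y_i])-\phi(z),\qquad
g^{\rm noisy}_{ij}=\E\phi(\E[L_j\mid\tilde Y_i])-\phi(z),\\
g^{\rm back}_{ij}=\sum_l\big\{\E\psi(\PP(y_i=l\mid\tilde Y_j))-\psi(p_l)\big\}.
\end{gather*}
Each expectation in $V$ and $\Psi$ is affine in the state probabilities of each item. Hence $\partial_aV$, $\partial_bV$ and $\partial_b\Psi$ equal $N^{-1}\sum_{i\ne j}\E g_{ij}$ for the clean, noisy and backward gain, respectively.

We compare the three gains. If $z\in\{0,1\}$, the clean gain is zero, so assume $z\in(0,1)$. Omitting terms with $p_l=0$, we have $g^{\rm clean}_{ij}=\sum_lp_lB_\phi(z,s_l/p_l)$.

Let $\xi=\E[L_j\mid\tilde Y_i]-z$. By Assumption~\ref{ass}, some function $w_l$ with range of length at most $\sigma$ has $\E[w_l(\tilde Y_i)\mid y]=\I\{y_i=l\}$. Thus $s_l=\E[\xi\,w_l(\tilde Y_i)]$. Since $\E\xi=0$, we get $u_l\le\E\xi_+=\E\xi_-$, and in particular $z\pm u_l\in[0,1]$. By Jensen's inequality and monotonicity on each half-line,
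\[
g^{\rm noisy}_{ij}=\E B_\phi(z,\xi_+)+\E B_\phi(z,-\xi_-)\ge D_\phi(z,u_l)\qquad\text{for each }l.
\]
Now exchange the roles of the two items. With $\xi^l=\PP(y_i=l\mid\tilde Y_j)-p_l$, the same covariance is $s_l=\E[\xi^lW_j]$. So $u_l\le\E\xi^l_-$. As $\psi''$ is decreasing,
\[
g^{\rm back}_{ij}\ge\sum_lB_\psi(p_l,-u_l)\ge\sum_lu_l^2\psi''(p_l)/2.
\]
Summing \eqref{point} over $l$, $i$ and $j$ and taking expectations gives
\begin{equation}\label{pde}
\partial_aV\le\frac{C_0K\sigma^2}{\gamma}\,\partial_bV+\frac{C_0\sigma^2}{\omega}\,\partial_b\Psi.
\end{equation}

The first coefficient equals $b_0/a_0$. For $b\in[b_0,2b_0]$, integrate \eqref{pde} along the segment from $(a_0,b)$ to $(0,b+b_0)$. This yields
\[
V(a_0,b)-V(0,b+b_0)\le\frac{C_0\sigma^2}{\omega}\int_0^{a_0}\partial_b\Psi(a_0-u,\,b+ub_0/a_0)\,du.
\]
The left side is at least $V(a_0,b_0)-V(0,3b_0)$, because $\partial_bV\ge0$. Average over $b\in[b_0,2b_0]$. For each $u$, the average of the integrand is at most $3K\gamma/b_0$. The right side then becomes at most $3C_0K\sigma^2a_0\gamma/(b_0\omega)=3\gamma^2/\omega$.
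\end{proof}

\subsubsection{The list is good at every response vector}
Set $a_0=2k/N$ and $b_0=n_0/(8N)$, so that $\gamma=16C_0K\sigma^2k/n_0$. We may assume $\gamma\le1$ and $\zeta\le\alpha/2$, since otherwise part (2) is trivial for large $C$. Then $a_0\le b_0\le1/24$ and $\alpha\ge2/n$.

\begin{lemma}\label{lem:list}
For every $y$ and every pair $(c,\omega)$, with probability at least $1-n^{-2}$,
\begin{equation}\label{listineq}
\int\max_{H\in\cL_{c,\omega}(D)}G_z^U(H)\,\kappa(dz)\ge F_c^*(y)-3\gamma^2/\omega-C\zeta.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: for every prior, $V(a_0,b_0)\ge\E F_c^*(y)-C\zeta$.} Consider the experiment with parameters $(a_0,b_0)$, and fix $y$. By Chernoff bounds, with probability at least $1-C/n$ there are at least $k$ clean, $n_0/16$ noisy and $N/2$ hidden items. Condition on such counts, and let $E$ be a random sequence of $k$ clean items. Then $E$ is a uniformly random sequence. Given $E$, the noisy set and the hidden set $Z$ are each uniform subsets of the set $Z_0$ of items outside $E$.

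Let $\mathcal H^+$ be the union of $\mathcal H(E')$ over all $E'$ within distance $\lambda$ of $E$. Its size obeys \eqref{size}. By Lemma~\ref{lem:blow}, with probability at least $1-n^{-2}$ it contains a set $H$ with $G_c^{[N]}(H)\ge F_c^*(y)\ge0$. This $H$ contains at most $\lambda$ items of $E$, so $G_c^{Z_0}(H)\ge F_c^*(y)-\lambda/(N-k)$.

Let $\hat H\in\mathcal H^+$ maximize the average of $\I\{j\in H\}(W_j-c)$ over the noisy items. Put $\hat H=\emptyset$ if the counts are too small. By Hoeffding's inequality and a union bound, with probability at least $1-C/n$ both this average and $G_c^Z$ are within $C\zeta$ of $G_c^{Z_0}$ on all of $\mathcal H^+$. Therefore $\E[G_c^Z(\hat H)\mid y]\ge F_c^*(y)-C\zeta$.

On the event that $j$ is hidden, $\hat H$ depends only on $O_{-j}$ and independent randomness. Hence
\[
\E\big[|Z|\,G_c^Z(\hat H)\big]\le(1-a_0-b_0)\sum_j\E\big(\E[L_j\mid O_{-j}]-c\big)_+\le\E|Z|\cdot V(a_0,b_0).
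\]
The ratio $|Z|/\E|Z|$ is within $N^{-1/2}$ of $1$ in $L^1$, and $|G_c^Z|\le1$. This proves Step 1.

\emph{Step 2: the game has value at least $-3\gamma^2/\omega-C\zeta$.} Fix a prior and put $z_j=\E[L_j\mid D]$. Given $j\in U$, a prefix of $D$ of independent $\mathrm{Binomial}(N-1,3b_0)$ length reproduces $O_{-j}$ in the experiment $(0,3b_0)$, unless this length exceeds $n_0$. The exception has probability at most $C/n$. By Jensen's inequality,
\[
\E\Big[\frac1{|U|}\sum_{j\in U}\phi(z_j)\Big]\ge V(0,3b_0)-C/n.
\]
With $H_i(D)=\{j:z_j>i/n\}$, the prior mean of the first term of \eqref{game} is at least the left side minus $1/n$. Combine this with Lemma~\ref{lem:compare} and Step 1. Every prior admits a strategy with mean payoff at least $-3\gamma^2/\omega-C\zeta$, and the minimax theorem for finite games proves Step 2.

\emph{Step 3: from expectation to high probability.} Fix $y$, and let
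\[
g(D)=\int\max_{H\in\cL^0_{c,\omega}(D)}G_z^{U(D)}(H)\,\kappa(dz)\in[0,1].
\]
The quantity $G_z^U(H)$ is linear in the indicator of $H$, and a vector of inclusion probabilities is the average of the indicators of its level sets. So Step 2 gives $\E g\ge F_c^*(y)-3\gamma^2/\omega-C\zeta$. As $g\in[0,1]$, we have $\PP(g\ge\E g-1/n)\ge1/n$. By Lemma~\ref{lem:blow}, with probability at least $1-n^{-2}$ some $D'$ within distance $\lambda$ of $D$ has $g(D')\ge\E g-1/n$. Finally, $|G_z^{U(D)}-G_z^{U(D')}|\le2\lambda/|U|\le C\zeta$.
\end{proof}

\subsubsection{From prices to the FDR}
For $\Lambda,\mu\ge0$, let $Q_\mu(c)=(\sqrt{\Lambda+\mu}-\sqrt{c\Lambda})^2$. If $0\le\tau\le\rho$ and $\rho>0$, then
\begin{equation}\label{geom}
\tau\le\Lambda(1-\tau/\rho)+\mu\quad\Longleftrightarrow\quad\tau-c\rho\le Q_\mu(c)\ \text{ for all }c\in[0,1].
\end{equation}
Indeed, the left side says that $\tau\le(\Lambda+\mu)\rho/(\rho+\Lambda)$. This bound is the minimum of $c\rho+Q_\mu(c)$ over $c\ge0$, and the inequalities with $c>1$ hold automatically.

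Fix $y$, and let $\pi_y=\tau_{[N]}([N])$. We may assume $\pi_y>0$, since otherwise both yields are zero. Put
\[
\bar\Lambda=6\pi_y/\alpha,\qquad J=1\vee\lfloor(\bar\Lambda/\gamma^2)^{1/3}\rfloor,\qquad\eta=1/J,\qquad c_l=(l\eta)^2\quad(0\le l\le J).
\]
Then $J\le n$, because $\bar\Lambda\le3n$ and $\gamma^2\ge1/n$. Also $\bar\Lambda\eta\le2(\bar\Lambda\gamma)^{2/3}$, and $\gamma^2\le\bar\Lambda\eta^3$ if $J\ge2$.

With probability at least $1-C/n$, the noisy data satisfy three conditions: \eqref{good} holds; \eqref{listineq} holds for the $J-1$ pairs in \eqref{grid} with this $J$; and $\pi_y\le\tau_S([N])+\zeta$. Fix such data. By \eqref{size}, $\nu\le C\zeta$.

\paragraph{Duality.}
Linear programming duality for \eqref{lp} gives $\Lambda\ge0$ and $\mu$ with
\[
\mathrm{val}=\Lambda(\alpha-1/n)+\mu,\qquad\underline\tau(H)\le\Lambda\bar f(H)+\mu\quad(H\in\cL).
\]
Taking $H=\emptyset$ shows that $\mu\ge0$. Since $|S|\ge N/3$, we have $\mathrm{val}\le3\pi_y$, and hence $\Lambda+\mu\le\bar\Lambda$. By \eqref{geom} and \eqref{good}, $G_z^U(H)\le Q_\mu(z)+C\zeta$ for all $H\in\cL$ and $z\in[0,1]$. In the same way, $H=[N]$ gives $\pi_y\le Q_\mu(0)+C\zeta$.

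Let $c=c_l$ with $0<l<J$, and let $\omega=\eta^2/(2(1-c))$. Since $\kappa$ has mean $c$, Lemma~\ref{lem:kernel} gives
\[
\int Q_\mu\,d\kappa-Q_\mu(c)=\frac{\sqrt{\Lambda(\Lambda+\mu)}}{\sqrt c}\int(\sqrt z-\sqrt c)^2\kappa(dz)\le\frac{C\bar\Lambda\,\omega^{2/3}t^{4/3}}{c^{3/2}}.
\]
For $\eta^2\le c\le1/2$, this is at most $C\bar\Lambda\eta^{4/3}c^{-1/6}$. For $1/2\le c\le1-\eta$, it is at most $C\bar\Lambda\eta^{4/3}(1-c)^{2/3}$. Both bounds are at most $C\bar\Lambda\eta(1-c)$. Also $3\gamma^2/\omega\le6\bar\Lambda\eta(1-c)$. Thus \eqref{listineq} gives
\begin{equation}\label{Fbound}
F^*_{c_l}(y)\le Q_\mu(c_l)+C\bar\Lambda\eta(1-c_l)+C\zeta,\qquad0<l<J.
\end{equation}

\paragraph{The clean procedure.}
Consider an independent run of $\A$ on the same population, with calibration sequence $E$ and $|\cR|=\ell\ge1$. Put $h=h^{E,\ell}$, $\rho=N^{-1}\sum_jh_j$ and $\tau=N^{-1}\sum_jh_jL_j$. Given $(E,\ell)$, the expected FDP is exactly $1-\tau/\rho$, and the yield is $\tau/(1-k/N)$.

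Call $(E,\ell)$ \emph{regular} if $\PP_E(|\cR|=\ell)\ge m^{-2}$ and $F_{c_l}(E)\le F_{c_l}^*(y)$ for $0<l<J$. Irregular pairs with $\ell\ge1$ have total probability at most $1/m+1/n$.

Fix a regular pair. Let $H=\{j:h_j>1\}$, and let $\xi$ be the fraction of the test batch that lies in $H$, minus $|H|/(N-k)$. For $u>0$, the inequalities of Jensen and Hoeffding give
\[
\exp(u\,\E_E[\xi\mid|\cR|=\ell])\le m^2e^{u^2/(8m)}.
\]
Since $\cR$ is contained in the test batch, optimizing over $u$ yields
\[
\frac1N\sum_j(h_j-1)_+\le\E_E[\xi\mid|\cR|=\ell]\le\sqrt{\frac{\log m}m}\le\zeta.
\]
Writing $\min(h,1)$ as the average of its level sets, we obtain $\tau-c\rho\le F_c(E)+\zeta$ and $\tau\le\pi_y+\zeta$. Consequently,
\[
\tau-c\rho\le Q_\mu(c)+C\bar\Lambda\eta(1-c)+C\zeta\qquad\text{for }c\in\{c_0,\dots,c_J\}.
\]
Here we used \eqref{Fbound} at interior points, the bound on $\pi_y$ at $c=0$, and $\tau\le\rho$ at $c=1$.

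Apart from $Q_\mu$, all terms are affine in $c$. On $[c_l,c_{l+1}]$, the chord of $Q_\mu$ exceeds $Q_\mu$ by
\[
2\sqrt{\Lambda(\Lambda+\mu)}\,\frac{(\sqrt c-l\eta)((l+1)\eta-\sqrt c)}{(2l+1)\eta}\le\frac{\bar\Lambda\eta^2}{2\max(\sqrt c,\eta)}\le\bar\Lambda\eta(1-c+\eta).
\]
Therefore
\begin{equation}\label{allc}
\tau-c\rho\le Q_\mu(c)+C\{\bar\Lambda\eta(1-c)+\bar\Lambda\eta^2+\zeta\}\qquad\text{for all }c\in[0,1].
\end{equation}
For any $\delta>0$,
\[
Q_{\mu+\delta}(c)-Q_\mu(c)=\delta\Big(1-\frac{2\sqrt{c\Lambda}}{\sqrt{\Lambda+\mu}+\sqrt{\Lambda+\mu+\delta}}\Big)\ge\max\Big\{\frac{\delta(1-c)}2,\ \frac{\delta^2}{4(\bar\Lambda+\delta)}\Big\}.
\]
Take $\delta=C_1(\bar\Lambda\eta+\sqrt{\bar\Lambda\zeta}+\zeta)$ with a large absolute constant $C_1$. Then \eqref{allc} implies $\tau-c\rho\le Q_{\mu+\delta}(c)$ on $[0,1]$. By \eqref{geom}, every regular pair satisfies
\[
\tau\le\Lambda(1-\tau/\rho)+\mu+\delta.
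\]

\paragraph{Conclusion.}
Let $\mathrm Y_\A$ and $\mathrm Y_\B$ be the yields given $(x,y)$. Average the last display over $(E,\ell)$, and use the validity of $\A$ given $(x,y)$:
\[
(1-k/N)\mathrm Y_\A\le\Lambda\alpha+\mu+\delta+\frac1m+\frac1n\le\mathrm{val}+\delta+C\zeta.
\]
The last step uses $\Lambda/n\le6/(\alpha n)\le C\zeta$. This holds for noisy data of probability at least $1-C/n$. We also have $\mathrm Y_\A\le\pi_y$ and $k/N\le\gamma$. By Lemma~\ref{lem:cert},
\[
\mathrm Y_\A-\mathrm Y_\B\le C\Big\{\Big(\frac{\gamma\pi_y}{\alpha}\Big)^{2/3}+\sqrt{\frac{\zeta\pi_y}{\alpha}}+\zeta\Big\}.
\]
The right side is concave in $\pi_y$, and $\E\pi_y=\pi$. Take expectations and divide by $\pi$. If $\zeta\le\alpha\pi$, then $\zeta/\pi\le\sqrt{\zeta/(\alpha\pi)}$ and part (2) follows. Otherwise part (2) is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:audit}}
For validity, condition on the features, clean responses and noisy responses of all items. The ordering is still uniform, and the list is determined by $(x,D)$. The proof of Lemma~\ref{lem:cert} applies with $\hat\tau=\tau_I$.

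For power, let $\mathbf T'$ be a member of the net within $1/(Kn^2)$ of $\mathbf T$. Given $(x,y)$, the laws of $D$ under $\mathbf T$ and $\mathbf T'$ differ by at most $1/n$ in total variation. So the $J-1$ inequalities \eqref{listineq}, for the lists built from $\mathbf T'$, hold under $\mathbf T$ with probability at least $1-2/n$. The combined list has $\log|\cL|\le C(\sqrt n+K^2)\log^{3/2}(KN)$. Hence $\nu$ is at most $C$ times the enlarged $\zeta$. The last part of the proof of Theorem~\ref{thm:upper} uses the noise only through \eqref{good} and \eqref{listineq}, so it applies unchanged. \qed

\defcitealias{cells}{arXiv:2612.33341}
\end{document}
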